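# Oracle Prediction with Unknown Correlations from a Nearly Linear Number of Users

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system that knows how a user's ratings are correlated can predict unseen ratings from seen ones. With $m$ items these correlations have about $m^2/2$ parameters, they may differ between users, and most pairs of items may never be rated together. We show that a number of users nearly linear in $m$ is nevertheless enough to predict almost as well as an oracle that knows them. No sparsity or low rank is assumed. We assume independent users, ratings missing completely at random, bounded second moments, a fourth-moment condition, and eigenvalues bounded away from zero.

First, for arbitrary sets of rated items, a one-pass algorithm trained on $n$ users comes within $O(\sqrt{m/n})$ of the best linear predictor in average squared error per rating. The bound does not depend on the number $k$ of ratings per user. For centered normal ratings on uniformly chosen sets of size $k\ge2$, it is minimax optimal whenever $m\le n\le m^3/k^2$.

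Second, let users fall into hidden groups of non-negligible proportions, each with its own mean and covariance, and let items be rated independently with a common probability. For any fixed accuracy, a polynomial-time algorithm matches the best affine predictor that knows every user's group, which for normal groups is the Bayes predictor. It needs $O(m\log m)$ users, a sufficiently large constant number of ratings per user on average, and no separation between groups. The number of users is optimal in $m$ up to the logarithm.

# Chapter 1. Introduction

Recommender systems fill in a partially observed matrix whose $n$ rows are users and whose $m$ columns are items. Ratings in one row can be strongly correlated, as for films in a series, and the pattern of correlation need not be the same for everyone.

Yang [1] proposed to give each user a precision matrix and to cluster these matrices across users. The method performed well on MovieLens data, but the theory leaves its central claim open:

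- The proof that correlations reduce prediction error takes the precision matrix as known.
- The convergence rate assumes sparse precision matrices.
- That rate concerns a global minimizer, whereas the algorithm is only guaranteed to find a stationary point.

We study the question behind that work. *How many users does an efficient method need to gain the full predictive benefit of unknown, unstructured, group-specific correlations?*

Counting suggests a pessimistic answer. If each user rates $k$ random items, about $m^2/k^2$ users are needed before a typical pair of items is seen together once. About $m^2/k$ are needed before there are as many observations as parameters. We show that, under the conditions in the abstract, the answer is $m$ up to a logarithm.

For one population, Theorems 3.3.1 and 3.3.2 identify the rate $\sqrt{m/n}$. More ratings per user give more information, but they also let the oracle use finer correlations, and the two effects cancel. Theorem 3.3.3, our main result, treats hidden groups when items are rated independently with a common probability. Its algorithm does not recover the covariance matrices or the true clusters. It separates two groups well enough whenever their difference matters for prediction.

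Chapter 2 reviews earlier work. Chapter 3 gives the models, algorithms and theorems. Chapter 4 discusses their limits. Proofs are in Appendix A.

# Chapter 2. Related Methods

## 2.1 Low-Rank Methods

Matrix completion recovers a matrix of small rank [3], or competes with matrices of small norm [4]. Dobriban, Leeb and Singer [5] develop asymptotically optimal linear prediction with missing data in a spiked model of fixed rank.

The closest results on very short rows concern one-sided completion. Cao, Liang and Valiant [6] recover the row space of an incoherent rank-$d$ matrix from two entries per row and order $d^2m\log m$ rows; see also [7]. For bounded $k$ and one population, completing the second-moment matrix entrywise and plugging it into the predictor is a natural approach. The resulting bounds deteriorate with $k$. Ours contain neither $k$ nor a rank, and the number of factors may far exceed the number of ratings per user.

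## 2.2 Covariance Methods

Before [1], Yu, Zhu, Lafferty and Gong [2] fitted an unrestricted item covariance by EM and reported good performance at scale. Lounici [8] estimates a covariance matrix in operator norm from incomplete data. Those bounds need about $(m/k)^2$ times the effective rank in users, up to logarithms. Ayme et al. [9] study a different prediction problem, in which one fixed response is regressed on incomplete covariates.

## 2.3 Clustering with Missing Data

Even [10] obtains statistical and low-degree thresholds for clustering incomplete normal data with identity covariance and separated means. Our groups may have equal means, equal variances and equal covariance spectra. We know of no earlier guarantee matching the group oracle for unstructured covariances from nearly linearly many users.

## 2.4 Techniques We Borrow

Our update is a Gaussian iterative proportional fitting step [11]. Apart from clipping eigenvalues, it is an online EM step [12]. Log-determinant potentials are familiar in online learning [13, 14]. The clustering uses spectral projection of mixtures [15], splitting each user's observations [10, 16], and a random-radius partition [17]. The lower bound is of Assouad type.

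Our contributions are the analysis of the update in which $k$ cancels, and a user statistic that detects the covariance differences relevant to prediction.

# Chapter 3. Oracle Prediction via Clustering

## 3.1 Model Specification

Users have independent, identically distributed rating vectors $r\in\mathbb R^m$. For each user we observe a set $I\subseteq[m]$ and the subvector $r_I$. The sets are independent of the ratings and of any hidden group labels.

We write $A_I$ for a principal submatrix and $\mathrm{Id}$ for the identity. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_*$ is the nuclear norm. Running times count arithmetic operations and eigendecompositions.

### 3.1.1 One Population

For $0<\sigma\le1$, let $\mathcal M(\sigma)$ consist of the symmetric matrices $A\succeq\sigma^2\mathrm{Id}$, of any size, whose diagonal entries are at most 1.

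**Assumption 3.1.1.** The matrix $M=E\,rr^\top$ lies in $\mathcal M(\sigma)$, and for some $\kappa\ge1$ and every $I$,
$$E\big[\|r_I\|^2r_Ir_I^\top\big]\preceq\kappa|I|M_I .$$

The last condition holds with $\kappa=1$ for every distribution on $[-1,1]^m$, and with $\kappa=3$ for normal ratings.

A linear rule predicting each rating in $I$ from the others is described by a matrix $W$ with unit diagonal. It predicts $\hat r_j=-\sum_{l\in I\setminus\{j\}}W_{lj}r_l$, and its total squared error is $\|W^\top r_I\|^2$. The smallest possible expected error is $R(M_I)$, where
$$R(A)=\min_{W:\,W_{jj}=1}\operatorname{tr}(W^\top AW)=\sum_j\frac1{(A^{-1})_{jj}}. \tag{3.1}$$
The minimizer has columns $A^{-1}e_j/(A^{-1})_{jj}$. If $A\in\mathcal M(\sigma)$, then $(A^{-1})_{jj}\ge1$, so the minimizer has operator norm at most $\sigma^{-2}$.

### 3.1.2 Hidden Groups

Now each user belongs to an unobserved group $g$ with probability $\pi_g$. In group $g$ the ratings have mean $\mu_g$, covariance $\Sigma_g$, and second moment $M_g=\Sigma_g+\mu_g\mu_g^\top$.

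**Assumption 3.1.2.** For some $\Lambda\ge2$ and every $g$, we have $\pi_g\ge1/\Lambda$, $\Sigma_g\succeq\mathrm{Id}/\Lambda$, $\max_j(M_g)_{jj}\le1$, and
$$\operatorname{Var}_g(r^\top Dr)\le\Lambda\|M_g^{1/2}DM_g^{1/2}\|_F^2\quad\text{for all symmetric }D. \tag{3.2}$$

Normal groups satisfy (3.2) with constant 2. The feature terms of [1] can be included as well (Appendix A.4).

We use two random designs with $k$ ratings per user on average. In the *uniform design*, $I$ is a uniformly chosen $k$-subset. In the *Bernoulli design*, each item is rated independently with probability $p=k/m$.

Let $S_j$ have the law of $I\setminus\{j\}$ given $j\in I$. The risk of a predictor $f$ on a new user is
$$\operatorname{Risk}(f)=\frac1m\sum_{j=1}^mE\big(r_j-f_j(S_j,r_{S_j})\big)^2. \tag{3.3}$$
In the uniform design this is the leave-one-out error per rating. In the Bernoulli design it is also the error on an unrated item.

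Let $\operatorname{Risk}^*$ be the risk of the oracle that knows the user's group and uses the best affine predictor for that group and the set $S_j$. For normal groups this oracle is the conditional expectation, so no predictor does better.

## 3.2 Algorithm

### 3.2.1 Precision matrix updating

**Algorithm 1.** Given $\sigma,\kappa,n$, put $\ell=\log(e/\sigma^2)$ and $\rho=\sqrt{\kappa\ell m/(\sigma^2n)}$. Start from $\hat\Sigma=\mathrm{Id}$. For each user with a nonempty set $I$:

1. Obtain $B$ from $\hat\Sigma_I$ by raising every eigenvalue below $\sigma^2$ to $\sigma^2$.
2. Predict with the matrix $W$ given by $W_{jj}=1$ and $W_{lj}=(B^{-1})_{lj}/\max\{(B^{-1})_{jj},1\}$ for $l\ne j$.
3. Set $\gamma=\rho\sigma^2/(\kappa|I|)$ and $B'=(B+\gamma r_Ir_I^\top)/(1+\gamma)$.
4. Add $(B')^{-1}-(\hat\Sigma_I)^{-1}$ to the $I\times I$ block of $\hat\Sigma^{-1}$.

For new users, keep the matrix $\hat\Sigma$ held just before a uniformly chosen training user, and apply steps 1 and 2.

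Each update changes $\hat\Sigma$ by a matrix of rank at most $|I|$ and costs $O(m^2|I|)$ operations. As in [1], the precision entry of a pair never rated together stays at zero. The true precision matrix need not have any zeros.

### 3.2.2 Grouping users

We divide the spectrum of the pooled second moment into three bands. The top band has too few directions to matter for clustering, but enough variance to obscure the rest, so we subtract it. In the middle band we record covariances. The bottom band affects prediction essentially only through its diagonal, so we also record squared residuals.

**Algorithm 2.** The inputs are $p$, $\Lambda$ and a small $\alpha>0$ with $L=1/\alpha$ an integer. Put
$$q=\alpha p,\qquad k_0=mq,\qquad\theta=\alpha^4,\qquad T=\alpha^{-10},$$
and define $p'$ by $(1-q)^2(1-p')=1-p$.

Represent each user's rated set as $J\cup J'\cup I$, where these are independent Bernoulli subsets with rates $q,q,p'$. This is done by sampling the three sets from their conditional law given their union. Define
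$$x_j=1\{j\in J\}r_j/\sqrt q,\qquad x'_j=1\{j\in J'\}r_j/\sqrt q .$$
Use a separate batch of $N=\lfloor n/4\rfloor$ users for each of the following steps.

1. **Pooled spectrum.** Let $\hat\Psi$ be the average of $xx^\top1\{\|x\|^2\le m/\theta^2\}$. Find $K\succeq0$ with all $K_{jj}\le2q$ and
$$\hat\Psi-(1-q)\operatorname{diag}\hat\Psi\preceq K+\tfrac{3\theta}{10}\mathrm{Id}. \tag{3.4}$$
Take $K=0$ if none is found. Let $P$ project onto the eigenvectors of $K$ with eigenvalues above $T$. Let the columns of $U$ be orthonormal eigenvectors for the eigenvalues in $(\theta,T]$.

2. **User statistics.** For each user compute
$$Y=\frac{U^\top xx'^\top U}{\sqrt{k_0}},\qquad Z_j=\frac{1\{j\in J'\}}{q\sqrt m}\Big(r_j-\frac{(Px)_j}{\sqrt q}\Big)^2 .$$
View $(Y,Z)$ as one vector. Let $F=(Y,Z)$ if its squared norm is at most $T^4m/\theta^2$, and $F=0$ otherwise. Let $V$ project onto the top $\lfloor\Lambda\rfloor$ eigenvectors of the average of $FF^\top$.

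3. **Labels.** Compute $VF$ for $L$ users, obtaining $t_1,\dots,t_L$. Draw $a$ uniformly from $[\alpha^2,2\alpha^2]$. Let $\lambda(t)$ be the least $i$ with $\|t-t_i\|\le a$, or 0 if there is none. A user's label is $\lambda(VF)$.

4. **Precision matrices.** For each $i=0,\dots,L$, run Algorithm 1 with $\sigma^2=\alpha^3$ and $\kappa=\alpha^{-3}$ on the data $(I,\omega_ir_I)$. Here $\omega_i=1$ for users labelled $i$, and $\omega_i=\alpha$ for the others.

To predict an unrated item $j$ for a new user, split the rated set as above and compute the label. Then use column $j$ of that label's matrix $W$ for the set $I\cup\{j\}$.

## 3.3 Theoretical Results

**Theorem 3.3.1 (arbitrary rated sets).** *Suppose Assumption 3.1.1 holds and $n\ge16\kappa\ell m/\sigma^2$. For any fixed sets $I_1,\dots,I_n$, Algorithm 1 satisfies*
$$\frac1n\sum_{t=1}^n\frac{E\|W_t^\top r_{t,I_t}\|^2-R(M_{I_t})}{|I_t|}\le\frac{14}{\sigma^3}\sqrt{\frac{\kappa\ell m}{n}}, \tag{3.5}$$
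*where empty sets contribute zero. If the sets are drawn independently from any common law, the same bound holds for the expected excess error per rating of a new user.*

**Theorem 3.3.2 (lower bound).** *There is an absolute constant $c>0$ with the following property. For $2\le k\le m$, either the uniform or the Bernoulli design, and any predictor $\hat f$ trained on $n$ users, there is $M\in\mathcal M(1/\sqrt2)$ such that, when $r\sim N(0,M)$,*
$$E\operatorname{Risk}(\hat f)-\operatorname{Risk}^*\ge c\min\Big\{1,\sqrt{\frac mn},\frac{m^2}{nk}\Big\}.$$

For this normal class and the uniform design, the minimax excess risk therefore has order $\sqrt{m/n}$ throughout $m\le n\le m^3/k^2$. When $n$ is below the threshold of Theorem 3.3.1, predicting zero attains this order.

**Theorem 3.3.3 (hidden groups).** *There is an absolute constant $C$ with the following property. Suppose Assumption 3.1.2 holds, the design is Bernoulli, $0<\varepsilon<1$, and*
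$$k\ge(\Lambda/\varepsilon)^C,\qquad n\ge(\Lambda/\varepsilon)^C\,m\log m .$$
*Then Algorithm 2, with $\alpha$ depending only on $\Lambda$ and $\varepsilon$, runs in time polynomial in $m$ and $n$ and satisfies*
$$E\operatorname{Risk}(\hat f)\le\operatorname{Risk}^*+\varepsilon .$$

**Remark 3.3.4.** For fixed $\Lambda$, the excess risk can be made to vanish whenever $k\to\infty$ and $n/(m\log m)\to\infty$. By Theorem 3.3.2, $n/m\to\infty$ is necessary.

The condition $k\to\infty$ is necessary too. Take two equally likely normal groups with means $\pm(1,\dots,1)^\top/\sqrt2$ and covariance $\mathrm{Id}/2$. With probability $(1-p)^{m-1}$ the set $S_j$ is empty, and then every predictor has excess error at least $1/2$.

**Remark 3.3.5.** The expected fraction of item pairs ever rated together is at most $nk^2/m^2$. Theorem 3.3.3 thus applies when this fraction is only $O((\log m)/m)$.

## 3.4 Advantage of Using the Groups

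The gain from learning the groups can stay bounded away from zero even when they differ only in their correlations.

**Proposition 3.4.1.** *For every $d\ge2$, with $m=d^2$ and the Bernoulli design with $k=d$, there are two centered normal groups satisfying Assumption 3.1.2 with $\Lambda=2$, with equal variances and equal covariance spectra, such that every predictor affine in $r_{S_j}$ has risk at least $\operatorname{Risk}^*+e^{-3}/16$. The predictor's coefficients may depend on $j$ and $S_j$.*

In this example, the linear predictor based on any single covariance matrix loses a constant, however many users it sees. Algorithm 2 removes this loss as $d$ and $n/(m\log m)$ grow.

# Chapter 4. Conclusion and Discussion

Under our assumptions, learning to use correlations needs far fewer users than estimating them accurately. This remains true when the correlations depend on a hidden group, and it can be done in polynomial time.

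The results have limits:

- The exponent in Theorem 3.3.3 is large. Algorithm 2 establishes a complexity bound and has not been tuned for practice.
- We do not know whether its factor $\log m$ is needed, or whether it extends to arbitrary designs.
- We do not claim optimal dependence on $\sigma$, or a matching upper bound for $n>m^3/k^2$.
- All guarantees average over items and require the rated sets to be independent of the ratings.

# References

1. F. Yang. *A Personalized Recommender System with Correlation Estimation.* PhD thesis, University of Minnesota, 2018.
2. K. Yu, S. Zhu, J. Lafferty, Y. Gong. Fast nonparametric matrix factorization for large-scale collaborative filtering. *SIGIR*, 2009.
3. R. Keshavan, A. Montanari, S. Oh. Matrix completion from a few entries. arXiv:0901.3150.
4. E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. arXiv:1204.0136.
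5. E. Dobriban, W. Leeb, A. Singer. Optimal prediction in the linearly transformed spiked model. arXiv:1709.03393.
6. S. Cao, P. Liang, G. Valiant. One-sided matrix completion from two observations per row. *ICML*, 2023.
7. H. R. Zhang, Z. Zhang, H. L. Nguyen, G. Lan. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213.
8. K. Lounici. High-dimensional covariance matrix estimation with missing observations. arXiv:1201.2577.
9. A. Ayme, C. Boyer, A. Dieuleveut, E. Scornet. Minimax rate of consistency for linear models with missing values. arXiv:2202.01463.
10. B. Even. Clustering Gaussian mixtures with missing data: computational and statistical thresholds. arXiv:2612.03565.
11. T. Speed, H. Kiiveri. Gaussian Markov distributions over finite graphs. *Ann. Statist.*, 1986.
12. O. Cappé, E. Moulines. On-line expectation–maximization algorithm for latent data models. *JRSS B*, 2009.
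13. J. Davis, B. Kulis, P. Jain, S. Sra, I. Dhillon. Information-theoretic metric learning. *ICML*, 2007.
14. P. Christiano. Online local learning via semidefinite programming. *STOC*, 2014.
15. S. Vempala, G. Wang. A spectral algorithm for learning mixture models. *JCSS*, 2004.
16. W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.
17. G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SODA*, 2001.
18. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

# Appendix A. Proofs

## A.1 Technical details for Theorem 3.3.1

**Lemma A.1.1.** *In steps 1 and 2 of Algorithm 1, put $A=B^{-1/2}M_IB^{-1/2}$. Then $\|W\|\le2\sigma^{-2}$ and*
$$\operatorname{tr}(W^\top M_IW)-R(M_I)\le2\sigma^{-2}\|A-\mathrm{Id}\|_F^2 .$$

*Proof.* The matrix $W$ is $B^{-1}$ times a diagonal contraction, plus a diagonal contraction. This gives the norm bound.

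Write $\Omega=M_I^{-1}$ and $|u|_M^2=u^\top M_Iu$. Fix $j$, and put
$$v=B^{-1}e_j,\qquad a=v_j>0,\qquad b=\Omega_{jj}\ge1,\qquad w^*=\Omega e_j/b .$$
Since $M_Iw^*=e_j/b$, the vector $w^*$ is orthogonal, in this norm, to every vector whose $j$th entry is zero. Hence column $w$ of $W$ has excess error $|w-w^*|_M^2$, and
$$|v-\Omega e_j|_M^2=a^2|v/a-w^*|_M^2+(a-b)^2/b. \tag{A.1}$$

If $a\ge1$, then $w=v/a$ and the excess is at most (A.1). If $a<1$, then
$$w-w^*=a(v/a-w^*)+(1-a)(e_j-w^*).$$
Here $|e_j-w^*|_M^2=M_{jj}-1/b\le1$ and $(1-a)^2\le(b-a)^2/b$. So the excess is at most twice (A.1).

Summing over $j$ bounds the total excess by
$$2\|M_I^{1/2}(B^{-1}-\Omega)\|_F^2\le2\sigma^{-2}\|M_I^{1/2}B^{-1}M_I^{1/2}-\mathrm{Id}\|_F^2 .$$
The matrix $M_I^{1/2}B^{-1}M_I^{1/2}$ has the same eigenvalues as $A$. ∎

**Proof of Theorem 3.3.1.** Use the potential
$$\Phi(\hat\Sigma)=\operatorname{tr}(\hat\Sigma^{-1}M)+\log\det\hat\Sigma-\log\det M-m\ge0 .$$
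Initially $\Phi(\mathrm{Id})\le m\ell$.

Consider one update, and write $k=|I|$ and $\phi(B)=\operatorname{tr}(B^{-1}M_I)+\log\det B$. The Schur complement of the $I^c\times I^c$ block in $\hat\Sigma^{-1}$ is $(\hat\Sigma_I)^{-1}$. Step 4 replaces it by $(B')^{-1}$. Thus $\hat\Sigma$ stays positive definite, and
$$\Delta\Phi=\phi(B')-\phi(\hat\Sigma_I).$$

In an eigenbasis of $\hat\Sigma_I$, we have $\phi=\sum_i(s_i/b_i+\log b_i)$, where the $b_i$ are the eigenvalues and $s_i\ge\sigma^2$. Each term decreases in $b_i$ for $b_i<s_i$. Therefore $\phi(B)\le\phi(\hat\Sigma_I)$.

Let $z=B^{-1/2}r_I$. Given the past, $E\,zz^\top=A$. The Sherman–Morrison formula gives
$$\phi(B')-\phi(B)=\gamma\operatorname{tr}A-\frac{\gamma(1+\gamma)z^\top Az}{1+\gamma\|z\|^2}+\log(1+\gamma\|z\|^2)-k\log(1+\gamma).$$
Since $\|z\|^2\le\sigma^{-2}\|r_I\|^2$, Assumption 3.1.1 yields
$$\gamma E\big[\|z\|^2z^\top Az\big]\le\gamma\sigma^{-2}\kappa k\operatorname{tr}A^2=\rho\operatorname{tr}A^2 .$$

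Put $X=\|A-\mathrm{Id}\|_F^2$. Use $1/(1+y)\ge1-y$ and $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$. Then
$$E[\Delta\Phi\mid\text{past}]\le\gamma\Big\{2\operatorname{tr}A-k-(1-\rho)\operatorname{tr}A^2+\frac{k\gamma}2\Big\}=\gamma\Big\{-X+\rho\operatorname{tr}A^2+\frac{k\gamma}2\Big\}.$$
Now $\operatorname{tr}A^2\le2X+2k$, $\rho\le1/4$ and $k\gamma\le\rho$. Hence
$$E[\Delta\Phi\mid\text{past}]\le\frac{\rho\sigma^2}{\kappa}\Big\{-\frac X{2k}+\frac{5\rho}2\Big\}.$$

Sum over users and use $\Phi\ge0$:
$$\frac1n\sum_t\frac{EX_t}{|I_t|}\le\frac{2\kappa m\ell}{\sigma^2\rho n}+5\rho=7\rho .$$
The matrix $W_t$ is independent of $r_t$, so Lemma A.1.1 gives (3.5).

For independent, identically distributed sets, the matrix held before user $t$ is independent of $(I_t,r_t)$. That user can therefore be replaced by a new one in each term. ∎

## A.2 Technical details for Theorem 3.3.2

The minimax excess risk is nonincreasing in $n$, so we may assume $n\ge m$. Set
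$$d=\Big\lfloor\tfrac12\min\{m,k\sqrt{n/m}\}\Big\rfloor,\qquad\delta^2=\frac{md}{20nk^2}.$$
Then $d\ge\max\{1,k/4\}$ and $\delta^2d\le1$.

**The family.** Form $d$ classes of *anchor* items, each of size $b=\lfloor m/(2d)\rfloor\ge m/(4d)$. The other items, at least $m/2$ of them, are *targets*. With $u\sim N(0,\mathrm{Id}_d)$ and independent standard normal $\epsilon_j$, put
$$\tilde r_j=\begin{cases}u_c+\epsilon_j,&j\text{ an anchor of class }c,\\ \delta v_j^\top u+\epsilon_j,&j\text{ a target.}\end{cases}$$
Give the vectors $v_j\in\{\pm1\}^d$ independent uniform priors. The vector $r=\tilde r/\sqrt2$ has covariance in $\mathcal M(1/\sqrt2)$. We work with $\tilde r$, which only doubles the risk.

**Reduction to the signs.** Fix a target $j$, and reveal all the other vectors $v_{-j}$ to the predictor. The oracle predicts $\delta v_j^\top\hat u$, where $\hat u=E[u\mid S_j,\tilde r_{S_j}]$ does not involve $v_j$. Let $\mathcal D$ denote the training data. The Bayes excess error on item $j$ is at least
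$$\delta^2E\operatorname{tr}\big\{\operatorname{Cov}(v_j\mid\mathcal D,v_{-j})\,\Gamma\big\},\qquad\Gamma=E[\hat u\hat u^\top\mid v_{-j}]. \tag{A.2}$$

Conditioning only on the anchors in $S_j$ can only decrease $\Gamma$. It gives a diagonal matrix with entries $E[n_c/(n_c+1)]$, where $n_c$ counts the anchors of class $c$ in $S_j$. In either design,
$$\Pr(n_c=0)\le(1-k/(2m))^b\le e^{-k/(8d)}.$$
Hence $\Gamma\succeq\frac1{32}\min\{1,k/d\}\,\mathrm{Id}$.

**Information about the signs.** Let $\mathrm{KL}_c$ be the divergence between the laws of $\mathcal D$ before and after flipping $v_{jc}$. Only users with $j\in I$ contribute.

For such a user let $S=I\setminus\{j\}$, $\hat u=E[u\mid\tilde r_S]$ and $H=\mathrm{Id}-\operatorname{Cov}(u\mid\tilde r_S)$. The matrix $H$ is the second moment of $\hat u$ and does not involve $v_j$. It satisfies $0\preceq H\preceq\mathrm{Id}$ and has rank at most $|S|$.

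Given $\tilde r_S$, the rating $\tilde r_j$ is normal with mean $\delta v_j^\top\hat u$ and variance $1+\delta^2v_j^\top(\mathrm{Id}-H)v_j\ge1$. The flip changes the mean by $2\delta|\hat u_c|$ and the variance by $4\delta^2|\sum_{c'\ne c}H_{cc'}v_{jc'}|$.

For two normal laws with variances at least 1, the divergence is at most half the sum of the squared differences of their means and of their variances. Summing over $c$ and averaging over $v_j$, this user contributes at most
$$2\delta^2\operatorname{tr}H+8\delta^4\|H\|_F^2\le10\delta^2|S|.$$
In either design $E[1\{j\in I\}(|I|-1)]\le k^2/m$. Thus
$$\frac1d\sum_cE\,\mathrm{KL}_c\le\frac{10\delta^2nk^2}{md}=\frac12 .$$

The expected posterior variance of a uniform sign is at least one minus the total variation distance between its two data laws. Revealing the other signs can only reduce that expected variance. Pinsker's and Jensen's inequalities therefore give
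$$E\operatorname{tr}\operatorname{Cov}(v_j\mid\mathcal D,v_{-j})\ge d/2 .$$

So (A.2) is at least $\delta^2\min\{d,k\}/64\ge\delta^2k/256$. This is a constant multiple of $md/(nk)$, which has order $\min\{m^2/(nk),\sqrt{m/n}\}$. Averaging over items finishes the proof. ∎

## A.3 Technical details for Theorem 3.3.3

In this section, $X\lesssim X'$ and $X=O(X')$ hide a factor $\Lambda^{C_0}$ with $C_0$ absolute. Take $\alpha=1/\lceil\Lambda^{C_1}/\varepsilon\rceil$, where the absolute constant $C_1$ is large compared with all the hidden exponents. For large enough $C$, the hypotheses give
$$k\ge\alpha^{-31},\qquad n\ge\alpha^{-100}m\log m .$$
In particular $k_0\ge T^3$. It suffices to prove an excess risk of $O(\alpha)$.

Write $\bar M=\sum_g\pi_gM_g$ and $k'=mp'$. Note that $(1-2\alpha)k\le k'\le k$ and that there are at most $\Lambda$ groups. Taking $D=uu^\top$ in (3.2) gives
$$E_g(u^\top r)^4\le(\Lambda+1)(u^\top M_gu)^2. \tag{A.3}$$

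We use the following consequence of the matrix Bernstein inequality [18]. Let $f_1,\dots,f_N\in\mathbb R^{d_1}$ be independent copies of $f$, with $\|f\|^2\le b$ and $\|E ff^\top\|\le s$. For $0<t\le s$,
$$\Pr\Big(\Big\|\frac1N\sum_if_if_i^\top-E ff^\top\Big\|\ge t\Big)\le2d_1\exp\Big(-\frac{Nt^2}{3bs}\Big). \tag{A.4}$$

The first lemma identifies changes of covariance that barely affect the oracle's error.

**Lemma A.3.1.** *Let $A,B\in\mathcal M(\sigma)$ and $A-B=\Delta+\Delta'$, with $\operatorname{rank}\Delta'\le s$. Then*
$$|R(A)-R(B)|\le\sigma^{-2}s+\sigma^{-4}\|\Delta\|_* .$$

*Proof.* Both inverses have diagonal entries at least 1. So (3.1) gives $|R(A)-R(B)|\le\|B^{-1}-A^{-1}\|_*$.

The matrix $B^{-1}-A^{-1}=A^{-1}(\Delta+\Delta')B^{-1}$ has operator norm at most $\sigma^{-2}$. This bounds its first $s$ singular values. By Weyl's inequality, the remaining ones sum to at most $\|A^{-1}\Delta B^{-1}\|_*$. ∎

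**Lemma A.3.2.** *With probability at least $1-\alpha^7$, step 1 finds $K$ in polynomial time and*
$$q\bar M\preceq2K+\theta\,\mathrm{Id}. \tag{A.5}$$

*Proof.* Let $\Psi=E\,xx^\top=q\bar M+(1-q)\operatorname{diag}\bar M\succeq\mathrm{Id}/\Lambda$. Apply Cauchy–Schwarz and (A.3) given $J$ and $g$. This gives
$$E[\|x\|^2xx^\top]\preceq\frac{\Lambda+1}qE[|J|xx^\top].$$
An entrywise calculation shows that
$$E[|J|xx^\top]=(2+(m-2)q)\Psi-(1-q)\operatorname{diag}\Psi\preceq3mq\Psi .$$

Put $\delta=\theta/10$. The matrix removed from $\Psi$ by truncation is then at most $3(\Lambda+1)\theta^2\Psi\preceq(\delta/2)\Psi$. Apply (A.4) to the truncated vectors $\Psi^{-1/2}x$, with $b=\Lambda m/\theta^2$, $s=1$ and $t=\delta/2$. With probability at least $1-\alpha^7$,
$$(1-\delta)\Psi\preceq\hat\Psi\preceq(1+\delta)\Psi .$$
Consequently
$$(1-\delta)q\bar M-2\delta\,\mathrm{Id}\preceq\hat\Psi-(1-q)\operatorname{diag}\hat\Psi\preceq(1+\delta)q\bar M+2\delta\,\mathrm{Id}.$$

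By the upper bound, the feasible set in step 1 contains the Frobenius ball of radius $\min\{q/\Lambda,\delta\}$ around $(1+\delta)q\bar M$. It lies within the ball of radius $2m$ around zero. The ellipsoid method thus finds a feasible point within a polynomial number of steps fixed in advance. By the lower bound and (3.4), every feasible point satisfies (A.5). ∎

Condition on this event. Put $Q=\mathrm{Id}-P$ and define
$$M_g^\circ=QM_gQ,\qquad H_g=qU^\top M_gU,\qquad c_g=\Big(\frac{H_g}{\sqrt{k_0}},\ \Big(\frac{(M_g^\circ)_{jj}}{\sqrt m}\Big)_{j\le m}\Big).$$
The next lemma shows that the statistic $F$ is close to $c_g$ in each fixed direction, although its norm may be large.

**Lemma A.3.3.** *We have $\operatorname{rank}P\le2k_0/T$. For every group $g$ and every unit vector $u$,*
$$\|qM_g^\circ-UH_gU^\top\|_F^2\lesssim\theta k_0, \tag{A.6}$$
$$\|c_g\|^2\lesssim T,\qquad E_g\langle u,F-c_g\rangle^2\lesssim1/T. \tag{A.7}$$

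*Proof.* **(a) Deterministic bounds.** Since $K_{jj}\le2q$ and $TP\preceq K$, we have $P_{jj}\le2q/T$. Hence $|P_{jl}|\le2q/T$ and $\operatorname{rank}P\le2k_0/T$. Similarly, $U$ has at most $2k_0/\theta$ columns.

Let $P_0=Q-UU^\top$. By (A.5), $qM_g\preceq\Lambda(2K+\theta\,\mathrm{Id})$. Therefore
$$\|H_g\|\le q\|M_g^\circ\|\lesssim T,\qquad q\|P_0M_gP_0\|\lesssim\theta .$$
Since $PKP\preceq K$, we also have
$$(M_g^\circ)_{jj}\le2+2(PM_gP)_{jj}\le2+\frac{2\Lambda}q(2K_{jj}+\theta P_{jj})\lesssim1 .$$
Together with $\operatorname{tr}H_g\le k_0$, these bounds give $\|c_g\|^2\lesssim T$.

Finally, $qM_g^\circ-UH_gU^\top=qM_g^\circ P_0+qP_0M_g^\circ UU^\top$, and
$$\|qM_g^\circ P_0\|_F^2\le q\operatorname{tr}M_g^\circ\cdot q\|P_0M_gP_0\|\lesssim k_0\theta .$$
This proves (A.6).

**(b) The statistic $Y$.** Write $x=\sqrt q\,r+\eta$ and $x'=\sqrt q\,r+\eta'$. Given $r$, all coordinates of $\eta$ and $\eta'$ are independent and centered. They satisfy $E[\eta_j^2\mid r]\le r_j^2$ and $E[\eta_j^4\mid r]\le r_j^4/q$. In particular $E_gY=H_g/\sqrt{k_0}$.

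For $\|B\|_F\le1$, put $D=UBU^\top$. Then
$$\sqrt{k_0}\langle B,Y\rangle=q\,r^\top Dr+\sqrt q\,\eta^\top Dr+\sqrt q\,r^\top D\eta'+\eta^\top D\eta' .$$
By (3.2), applied to the symmetric part of $D$, the first term has variance at most $\Lambda\|H_g\|^2\lesssim T^2$. By (A.3), the second has second moment at most
$$q\sum_jE_g[r_j^2(Dr)_j^2]\lesssim\operatorname{tr}(BH_gB^\top)\lesssim T .$$
The same holds for the third. The fourth has second moment at most $\sum_{j,l}D_{jl}^2E_g[r_j^2r_l^2]\lesssim1$. Hence
$$\operatorname{Var}_g\langle B,Y\rangle\lesssim T^2/k_0\le1/T .$$
Summing the first bound over an orthonormal basis gives $E_g\|Y\|_F^2\lesssim T^2k_0/\theta^2$.

**(c) The statistic $Z$.** Put $y=r-Px/\sqrt q$ and $y^\circ=Qr$. Their difference is $\zeta=y-y^\circ=-P\eta/\sqrt q$, and
$$E[\zeta_j^4\mid r]\le3\Big(\frac1q\sum_lP_{jl}^2r_l^2\Big)^2+\frac1{q^3}\sum_lP_{jl}^4r_l^4 .$$
Since $\sum_lP_{jl}^2=P_{jj}$, part (a) and (A.3) give $E_g\zeta_j^4\lesssim T^{-2}$ and $E_g(y_j^\circ)^4\lesssim1$. Thus
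$$E_gy_j^4\lesssim1,\qquad E_g\big(y_j^2-(y_j^\circ)^2\big)^2\lesssim1/T .$$

For $\|w\|\le1$, write $\sum_jw_j\{Z_j-(M_g^\circ)_{jj}/\sqrt m\}$ as
$$\frac1{\sqrt m}\sum_jw_j\Big(\frac{1\{j\in J'\}}q-1\Big)y_j^2+\frac1{\sqrt m}\sum_jw_j\big(y_j^2-(y_j^\circ)^2\big)+\frac1{\sqrt m}\sum_jw_j\big((y_j^\circ)^2-(M_g^\circ)_{jj}\big).$$
The set $J'$ is independent of $y$, so the first term has second moment $O(1/k_0)$. By Cauchy–Schwarz, the second has second moment $O(1/T)$. By (3.2), with $D_w=\operatorname{diag}(w)$, the third has second moment at most
$$\frac\Lambda m\operatorname{tr}(D_wM_g^\circ D_wM_g^\circ)\le\frac\Lambda m\|M_g^\circ\|\sum_jw_j^2(M_g^\circ)_{jj}\lesssim\frac T{k_0}.$$
All three are $O(1/T)$. Also $E_g\|Z\|^2\lesssim1/q\le m$.

**(d) Truncation.** Parts (b) and (c) prove the second bound of (A.7) for $(Y,Z)$. They also give $E_g\|(Y,Z)\|^2\lesssim T^2m/\theta^2$. By Markov's inequality, truncation occurs with probability $O(T^{-2})$. It therefore adds at most $O(T^{-2})\|c_g\|^2=O(1/T)$. ∎

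**Lemma A.3.4.** *With conditional probability at least $1-2\alpha^7$ over batches 2 and 3, the following hold.*

1. *For every value of the radius $a$, $\lambda(c_g)=\lambda(c_h)$ implies $\|c_g-c_h\|\le4\alpha^2$.*
2. *For a new user with group $g$, the event $\mathcal E=\{\lambda(VF)\ne\lambda(c_g)\}$ has probability $O(\alpha^2)$ over the user and $a$.*

*Proof.* Let $\Xi=E\,FF^\top$, and let $\hat\Xi$ be its sample version. By (A.7), $\|\Xi\|\le T^2$. Apply (A.4) with $b=T^4m/\theta^2$, $s=T^2$, $t=1/T$ and $d_1\le2m^2$. Since $bs/t^2=\alpha^{-88}m$, we get $\|\hat\Xi-\Xi\|\le1/T$ with probability at least $1-\alpha^7$.

On unit vectors orthogonal to all the $c_g$, (A.7) gives $u^\top\Xi u\lesssim1/T$. By Courant–Fischer, every eigenvalue of $\hat\Xi$ after the first $\lfloor\Lambda\rfloor$ is $O(1/T)$.

Thus, for a unit vector $u$ with $Vu=0$, we have $E_g\langle u,F\rangle^2\le\Lambda u^\top\Xi u\lesssim1/T$. By (A.7) again, $\langle u,c_g\rangle^2\lesssim1/T$. Hence $\|c_g-Vc_g\|^2\lesssim1/T$. Summing (A.7) over an orthonormal basis of the range of $V$ now gives
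$$E_g\|VF-c_g\|^2\lesssim1/T=\alpha^{10}. \tag{A.8}$$

By (A.8), each $t_i$ lies within $\alpha^2$ of a given $c_g$ with probability at least $1/(2\Lambda)$. Every $c_g$ therefore has such a point, except with probability at most $\Lambda e^{-L/(2\Lambda)}\le\alpha^7$. Then all labels $\lambda(c_g)$ are nonzero, and the first claim follows from the triangle inequality.

For $\mathcal E$ to occur, $a$ must lie between $\|VF-t_i\|$ and $\|c_g-t_i\|$ for some $i$. Given the user, this has probability at most $L\|VF-c_g\|/\alpha^2$. By (A.8), its expectation is $O(\alpha^2)$. ∎

**Proof of Theorem 3.3.3.** Condition on the first three batches, and suppose the preceding lemmas hold. Take a new user with independent sets $J,J',I$ and label $\lambda=\lambda(VF)$. Let $W_i=W_i(I)$ be the prediction matrix for label $i$. We first bound
$$\mathcal L=E\|W_\lambda^\top r_I\|^2 .$$

**Step 1: each run of Algorithm 1 is accurate.** Fix $a$. The label depends only on $(r,J,J')$, so $\omega_ir$ is independent of $I$. Its second moment $M^{(i)}=E[\omega_i^2rr^\top]$ lies between $\alpha^2\bar M$ and $\bar M$. By (A.3), for each fixed $I$,
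$$E\big[\omega_i^4\|r_I\|^2r_Ir_I^\top\big]\preceq(\Lambda+1)|I|\bar M_I\preceq\alpha^{-3}|I|M_I^{(i)}.$$
So Assumption 3.1.1 holds with the parameters used in step 4.

Let $X_i=\operatorname{tr}(W_i^\top M_I^{(i)}W_i)-R(M_I^{(i)})$. Theorem 3.3.1 gives $E[X_i/|I|]\le\alpha^2$, and Lemma A.1.1 gives $0\le X_i\le4\alpha^{-6}|I|$. Moreover,
$$E\big[|I|1\{|I|>2k'\}\big]\le2\operatorname{Var}(|I|)/k'\le2 .$$
Hence $EX_i\le2k'\alpha^2+8\alpha^{-6}\lesssim\alpha^2k'$. Since $1\{\lambda=i\}\le\omega_i^2$, summing over the $L+1$ labels gives
$$\mathcal L\le\sum_iE\,R(M_I^{(i)})+O(\alpha k'). \tag{A.9}$$

**Step 2: mislabelled users cost little.** Let $\mathcal G_i=\{g:\lambda(c_g)=i\}$, and put
$$\pi^{(i)}=\sum_{g\in\mathcal G_i}\pi_g,\qquad A^{(i)}=\frac1{\pi^{(i)}}\sum_{g\in\mathcal G_i}\pi_gM_g .$$
Take $A^{(i)}=\mathrm{Id}$ if $\mathcal G_i$ is empty. For fixed $a$,
$$M^{(i)}\preceq\pi^{(i)}A^{(i)}+E\big[1\{\mathcal E,\lambda=i\}rr^\top\big]+\alpha^2\bar M .$$

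Bound $R(M_I^{(i)})$ by inserting into (3.1) the minimizer for $A_I^{(i)}$, whose norm is at most $\Lambda$. Then sum over $i$ and average over $I$ and $a$. By Cauchy–Schwarz, (A.3) and Lemma A.3.4, $E[1_{\mathcal E}r_j^2]\lesssim\alpha$ for every $j$. Therefore
$$\sum_iE\,R(M_I^{(i)})\le E\sum_i\pi^{(i)}R(A_I^{(i)})+O(\alpha k'). \tag{A.10}$$

**Step 3: merging groups with the same label costs little.** Fix $a$ and $g\in\mathcal G_i$, and put $\Delta=Q(A^{(i)}-M_g)Q$. The matrix $A^{(i)}-\Sigma_g-\Delta$ has rank at most $2\operatorname{rank}P+1\lesssim\alpha k'$.

The matrix $\Delta$ is an average of differences $M_h^\circ-M_g^\circ$ with $\|c_h-c_g\|\le4\alpha^2$. By the definition of $c_g$ and (A.6),
$$\sum_j|\Delta_{jj}|\le4\alpha^2m,\qquad q\|\Delta\|_F\lesssim\alpha^2\sqrt{k_0}.$$

Split $\Delta_I$ into its diagonal and off-diagonal parts. The latter has rank at most $|I|$ and expected squared Frobenius norm at most $p'^2\|\Delta\|_F^2$. Using $p'\le q/\alpha$, we get
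$$E\|\Delta_I\|_*\le p'\sum_j|\Delta_{jj}|+\sqrt{k'}\,p'\|\Delta\|_F\lesssim\alpha k' .$$
Lemma A.3.1 now gives $E\,R(A_I^{(i)})\le E\,R((\Sigma_g)_I)+O(\alpha k')$.

Let $\operatorname{Risk}^*_{p'}$ be the oracle risk at sampling rate $p'$. By (3.1) and (3.3), $\sum_g\pi_gE\,R((\Sigma_g)_I)=k'\operatorname{Risk}^*_{p'}$. Combining with (A.9) and (A.10),
$$\mathcal L/k'\le\operatorname{Risk}^*_{p'}+O(\alpha). \tag{A.11}$$

**Step 4: the ratings set aside cost little.** Let $\beta$ be the oracle's coefficient vector for item $j$, group $g$ and set $S$. Since $\beta^\top(\Sigma_g)_S\beta\le1$, we have $\|\beta\|^2\le\Lambda$.

Keep each element of $S$ independently with probability $p'/p$. Multiply the retained coefficients by $p/p'$ and apply them to the centered ratings. This adds at most $(p/p'-1)\|\beta\|^2$ to the expected squared error. Hence
$$\operatorname{Risk}^*_{p'}\le\operatorname{Risk}^*+O(\alpha).$$

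**Step 5: the item being predicted is unrated.** Let $\delta_j$ be the error for $r_j$ made by column $j$ of $W_\lambda(I\cup\{j\})$. It is independent of the event $j\in I$, so $\mathcal L=p'\sum_jE\delta_j^2$.

In (3.3) the algorithm does not see $r_j$. Its error has the law of $\delta_j$ conditioned on $j\notin J\cup J'$, an event of probability at least $1-2\alpha$. Since $\operatorname{Risk}^*\le1$, (A.11) and Step 4 give
$$E\operatorname{Risk}(\hat f)\le\frac{\mathcal L}{(1-2\alpha)k'}\le\operatorname{Risk}^*+O(\alpha).$$

The excluded events have total probability at most $3\alpha^7$. On them we still have $\|W_i\|\le2\alpha^{-3}$, so $\mathcal L\le4\alpha^{-6}k'$. They therefore contribute $O(\alpha)$.

Apart from (3.4), every step consists of matrix operations in dimension at most $2m^2$, repeated polynomially many times. This completes the proof. ∎

## A.4 Technical details for Sections 3.1 and 3.4

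**Verification of (3.2).** For $r\sim N(\mu,\Sigma)$ and $M=\Sigma+\mu\mu^\top$,
$$\operatorname{Var}(r^\top Dr)=2\operatorname{tr}(D\Sigma D\Sigma)+4\mu^\top D\Sigma D\mu\le2\operatorname{tr}(DMDM).$$

More generally, within a group let $r=s+\epsilon$, where $\epsilon\sim N(0,\Sigma)$ is independent of $s$. Suppose $s$ lies in a fixed subspace of dimension $d_0$ and satisfies $E(u^\top s)^4\le\kappa_0\{E(u^\top s)^2\}^2$ for all $u$. The feature terms in [1] lie in such a subspace, with $d_0$ the total number of user and item features.

Let $M_s=E\,ss^\top$. The terms $s^\top Ds$, $2s^\top D\epsilon$ and $\epsilon^\top D\epsilon$ are uncorrelated. The first has variance at most
$$\kappa_0\|M_s^{1/2}DM_s^{1/2}\|_*^2\le\kappa_0d_0\operatorname{tr}(DM_sDM_s).$$
The other two have variances $4\operatorname{tr}(DM_sD\Sigma)$ and $2\operatorname{tr}(D\Sigma D\Sigma)$. Thus (3.2) holds with constant $\max\{2,\kappa_0d_0\}$.

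**Proof of Proposition 3.4.1.** Arrange the items in a $d\times d$ grid. In group 1 put $r_{ab}=(u_a+\epsilon_{ab})/\sqrt2$, and in group 2 put $r_{ab}=(u_b+\epsilon_{ab})/\sqrt2$. All the variables on the right are independent standard normal, and the groups are equally likely.

Fix an item $j$. Consider the event that $S_j$ contains exactly one item $l$ in the row of $j$, no item in the column of $j$, and no other item in the column of $l$. As $p=1/d$, its probability is $(1-1/d)^{3(d-1)}\ge e^{-3}$.

On this event, $r_l$ has variance 1 and is independent of the other observed ratings within each group. The oracle predicts $r_l/2$ in group 1 and zero in group 2. An affine predictor with coefficient $\beta$ on $r_l$ therefore has excess error at least
$$\tfrac12\big\{(\beta-\tfrac12)^2+\beta^2\big\}\ge\tfrac1{16}.$$
For every other set its excess error is nonnegative. ∎
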